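# Valuing a Stochastic Knapsack Without Learning How to Fill It

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimistic planning for the stochastic knapsack problem needs a function, supplied by the user, that bounds the reward still obtainable from each remaining budget. We ask whether the tightest such bound, the optimal value itself, can be learned from a generative model more cheaply than a good policy. We show that it can. Suppose there are $K$ items and the budget holds at most $d^*$ of them. Our algorithm, `ValStoK`, estimates the value of the optimal adaptive policy to within $\epsilon$, for all budgets at once, from an average of $\epsilon^{-8}\,\mathrm{polylog}(Kd^*/\epsilon)$ calls per item. It needs neither discretization nor extra capacity, and it also yields an $\epsilon$-optimal first item. In contrast, $\Omega(d^*)$ calls per item are needed to find a policy that earns any constant fraction of the optimum. The main step is a sampling theorem: the optimal adaptive value barely changes when small items are randomly discarded or duplicated.

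## 1 INTRODUCTION

In the stochastic knapsack problem (Dean et al., 2008), items are inserted one at a time into a knapsack of capacity $B$. The size and reward of an item are random and are revealed on insertion. As an example, take a laboratory that is offered a block of time on an instrument and can simulate each of many candidate experiments. Eventually it will need a schedule that reacts to overruns. First, however, it needs to know what a block of each length is worth.

The same quantity is needed inside planning algorithms. Pike-Burke and Grünewälder (2017) study the problem when the item distributions are available only through a generative model. Their algorithm, `OpStoK`, replaces the discount factor of optimistic planning with a known function $\Psi(b)$ that bounds the reward obtainable from budget $b$. They note that its performance depends on how tight $\Psi$ is. As a bound on expected reward, the tightest choice is the optimal value at budget $b$. Can this function be learned without paying for a solution to the problem?

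There are reasons to doubt it. An item that overflows the knapsack with probability $1/d^*$ looks harmless until it has been sampled about $d^*$ times, yet $d^*$ such items lose a constant fraction of the reward. One could study only a random subset of the items. But an adaptive policy can have exponentially many branches with which to exploit the accidents of that subset. The value is also discontinuous in the budget, so small errors in size cannot be ignored.

We show that a suitably weighted random subset nevertheless determines the value. The cost per item is then polylogarithmic in the depth of the planning tree, whereas for planning it is at least linear.

### 1.1 Related Work

The sample bound for `OpStoK` involves the logarithm of the number of policies, which is exponential in the depth. General results on product distributions give $\tilde O(K/\epsilon^2)$ samples per item for strongly monotone problems (Guo et al., 2021). Agarwal et al. (2024) give regret bounds for a class of problems that includes the knapsack with random sizes, and Hu and Ghuge (2026) improve them. The improved bound corresponds to $\tilde O(K/\epsilon^2)$ episodes, or $\tilde O(Kd^*/\epsilon^2)$ calls. All of these methods learn a policy, and we know of no earlier bound for the value alone.

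Estimating the optimal value can be easier than learning a policy in linear contextual bandits (Kong et al., 2020; Lee et al., 2023), and harder in inventory control (Qin et al., 2026). The closest result to ours is that of Ito et al. (2012), who estimate the value of a deterministic knapsack from a weighted sample of its items. The sparsifiers of Dughmi et al. (2025) concern items of known size whose availability is random.

Several of our tools have precedents:

- The allocation of calls follows precision sampling (Andoni et al., 2011).
- Comparing values by stochastic dominance is the approach of Guo et al. (2021) and Agarwal et al. (2024).
- Rounding small sizes and cutting a policy into blocks come from Bhalgat et al. (2011) and Li and Yuan (2013), whose approximation schemes use extra capacity.
- Analyzing a sampled linear program through its dual prices follows Devanur and Hayes (2009).
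- Proposition 3 peels off layers inside an exponential moment, as in Golowich et al. (2018), and uses a negative drift, as in Liang et al. (2015).

### 1.2 Our Contribution

Our main result is Theorem 9, which shows that `ValStoK` (Algorithm 1) learns the optimal value at every budget. Corollary 10 extends this to the first action. Both rest on the sampling theorem, Theorem 8. Together with two elementary lower bounds, they give the following picture for fixed accuracy and confidence.

| Task | Average calls per item | Result |
|---|---|---|
| Optimal value at all budgets | $\mathrm{polylog}(Kd^*)$ | Theorem 9 |
| Near-optimal first item | $\mathrm{polylog}(Kd^*)$ | Corollary 10 |
| Optimal value, sampling all items equally | $\Omega(d^*)$ | Proposition 4 |
| Policy within any constant factor | $\Omega(d^*)$ | Proposition 11 |

We count calls to the generative model and make no claim about running time.

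## 2 PROBLEM FORMULATION

There is a set $I$ of $K$ independent items. Item $i$ has a non-negative reward $R_i$ and size $C_i$, which may be correlated. A *call* returns a fresh sample of $(R_i,C_i)$ for an item of our choice. A policy plays distinct items one at a time, choosing each in the light of earlier outcomes. An item whose size exceeds the remaining budget earns nothing and ends the run.

We assume $C_i\in\{0\}\cup[\theta,\infty)$ for a known $\theta\in(0,B]$, and put $d^*=\lfloor B/\theta\rfloor$. Sizes need not be discrete. The total reward collected within budget $B$ is at most a known number $\Psi(B)$. We rescale so that $B=\Psi(B)=1$, and use nothing else about $\Psi$.

Let $r_i(b)=E[R_i\mathbf 1\{C_i\le b\}]$ and $\bar F_i(c)=P(C_i>c)$. The optimal value with budget $b\in[0,1]$ satisfies

$$v_I(b)=\max_{i\in I}\big\{r_i(b)+E\,v_{I\setminus i}(b-C_i)\big\},\tag{1}$$

where the value is zero if no items remain or the budget is negative. Rewards enter (1) only through $r_i$. We may therefore set $R_i=0$ when $C_i>1$, and then replace every sampled reward by a coin flip with that mean. From now on $R_i\in\{0,1\}$.

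Throughout, $\epsilon,\delta\in(0,1/4]$, and $O(\cdot)$ hides only absolute constants.

### 2.1 Instances and Weights

An *instance* is any finite list of independent items with rewards in $\{0,1\}$ and sizes in $\{0\}\cup[\theta,\infty)$. It may contain several copies of an item, and its value may exceed 1. We write $J\preceq_\eta I$ if

$$\min\{v_J(b),2\}\le v_I(b)+\eta\quad\text{for all }b\in[0,1],$$

and $I\approx_\eta J$ if this holds in both directions. The errors $\eta$ add along a chain of such relations.

The *weight* of an item is $w_i=E\min\{1,R_i+C_i\}$. Note that $r_i(b)\le w_i$.

**Lemma 1** *(i) The value $v_J(b)$ does not decrease when $b$ grows or an item is added, and one item adds at most 1.*

*(ii) Suppose $b\le1$ and $v_J(b)\le3$. For any policy started from $b$, and after any history, the expected further reward is at most 3. The expected total weight of the items still to be played is at most 5.*

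All proofs are in the supplementary material.

## 3 HIGH CONFIDENCE BOUNDS

We need two kinds of bound. The first says how well an item must be known. Relative errors are harmless, because a policy can compensate by skipping an $\epsilon$ fraction of its items.

**Lemma 2** *Let $I$ and $J$ be instances indexed by the same $K$ items, and put $e_i=\epsilon(w_i^J+1/K)$. Suppose that for all $i$ and all $c\ge0$,*

$$(1-\epsilon)\bar F_i^I(c)\le\bar F_i^J(c)+e_i\qquad\text{and}\qquad(1-\epsilon)r_i^J(c)\le r_i^I(c)+e_i.$$

*Then $J\preceq_{30\epsilon}I$.*

As a result, about $1/(\epsilon^2w_i)$ samples of item $i$ suffice.

The second bound controls the effect of discarding items. If every node of a policy offers a price for an item, then deciding where to use that item is an optimal stopping problem. For a set $\mathcal L$ of payoff vectors indexed by items, define the *stopping values of depth $t$* by

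$$\mathcal G_0(\mathcal L)=\{0\},\qquad\mathcal G_t(\mathcal L)=\{f\vee g:\ f\in\mathcal L,\ g\in\operatorname{conv}\mathcal G_{t-1}(\mathcal L)\},$$

where $\vee$ is the coordinatewise maximum. A union bound over this class would pay for every node of a tree. The next result pays only for the nodes on one path.

**Proposition 3** *Let $\mathcal L\subset\prod_i[0,w_i]$ be finite, where each $w_i>0$. Let $\zeta_i$ be independent random variables, each taking at most two values, such that $x\mapsto Ee^{\zeta_ix}$ is non-increasing on $[0,w_i]$. Then*

$$E\max_{g\in\mathcal G_T(\mathcal L)}\exp\Big(\sum_i\zeta_ig(i)\Big)\le|\mathcal L|^T.$$

## 4 ALGORITHMS

### 4.1 Equal Allocation

The obvious approach is to draw the same number of samples from every item. This cannot avoid a cost linear in $d^*$, however the samples are used.

**Proposition 4** *Let $d^*\ge8$ be a power of two and $K=(d^*)^2$. Suppose an estimator calls every item $n$ times and, on every problem, is within $1/6$ of $v_I(1)$ with probability at least $2/3$. Then $n>d^*/8$.*

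### 4.2 Valuing Stochastic Knapsacks

An item of weight $w$ costs about $1/w$ calls to learn. `ValStoK` pays this cost with probability proportional to $w$, and lets the item stand in for the similar items that were not learned. Its parameters are

$$\Lambda=\log\frac{Kd^*}{\epsilon\delta},\qquad M=\lceil\Lambda^7\epsilon^{-6}\rceil,\qquad n=\lceil c_0\Lambda\epsilon^{-2}\rceil,\qquad\ell^*=\lceil\log_2K\rceil,$$

where $c_0$ is a large absolute constant.

Let $\hat P_{i,\ell}$ be the empirical law of the first $2^\ell Mn$ samples of item $i$, and let $\hat w_{i,\ell}$ be its weight. The *level* $\ell_i$ is the least $\ell\in\{0,\dots,\ell^*\}$ with $2^\ell M\hat w_{i,\ell}\ge1$, or $\ell^*$ if there is none.

> **Algorithm 1:** `ValStoK`$(I,\epsilon,\delta)$
>
> **Initialization:** $J=\emptyset$.
>
> 1. For each item $i$, independently draw $\Gamma_i\in\{0,\dots,\ell^*\}$ with $P(\Gamma_i\ge\ell)=2^{-\ell}$.
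> 2. Call each item $i$ exactly $2^{\Gamma_i}Mn$ times.
> 3. For each $i$ with $\ell_i\le\Gamma_i$, add to $J$ a total of $2^{\ell_i}$ independent items with law $\hat P_{i,\ell_i}$.
> 4. Return $\hat v(b)=\min\{v_J(b),1\}$, computed from (1).

The test in Step 3 uses only the samples from Step 2. All calls are chosen before any outcome is seen.

For the analysis, imagine that $2^{\ell^*}Mn$ samples of every item are drawn in advance. Let $\hat I$ contain one item with law $\hat P_{i,\ell_i}$ for every $i$. The algorithm sees only part of this instance.

**Proposition 5** *With probability at least $1-\delta/2$, we have $I\approx_{30\epsilon}\hat I$, and $2^{\ell_i}\hat w_{i,\ell_i}\le4/M$ whenever $\ell_i\ge1$.*

## 5 SUBSAMPLED KNAPSACKS

It remains to compare $\hat I$ with $J$. Put $\kappa=\lceil\log_2(1/\epsilon)\rceil$, $H=\lceil\log_2(d^*+1)\rceil$, and

$$W=11\kappa+1,\qquad L=\frac{16WH^2}{\epsilon^2}\log\frac H\epsilon,\qquad\omega=\frac\epsilon L,\qquad T=\Big\lceil\frac{33\kappa}\omega\Big\rceil.$$

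Let $t_a=\epsilon\omega(1+\epsilon)^{a-1}$ for $a\ge1$, and let $D$ be the least index with $t_D\ge1$.

We first arrange that items of small weight rarely have positive size. Each item is rounded at its own scale. The rounding errors are covered by skipping a few items at each scale, so no extra capacity is needed.

**Lemma 6** *Every item has a rounded version, determined by its law, that has the same weight, has at most two additional sizes, and satisfies $\bar F_i(0)\le Lw_i$. Rounding every item of an instance $J$ gives an instance $\tilde J$ with $J\approx_{9\epsilon}\tilde J$.*

Call an item *light* if $w_i\le\omega$, and *heavy* otherwise. Given $K$ rounded items, let $\mathcal L$ consist of all vectors, indexed by the light items, of the form

$$f(i)=\Big(r_i(b)-\lambda_0w_i-\sum_{a=1}^D\lambda_a\bar F_i(c_a)\Big)_+,\qquad b,c_a,\lambda_0,\lambda_a\ge0.\tag{2}$$

The next lemma shows that one stock of light items can replace another if it is worth nearly as much under every stopping value.

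**Lemma 7** *Let $I$ and $J$ consist of copies of these $K$ rounded items, each of which has finitely many sizes. Suppose that they contain the same heavy items and that, for some $\Delta\ge0$,*

$$(1-\epsilon)\sum_{j\in J\text{ light}}g(j)\le\sum_{i\in I\text{ light}}g(i)+\Delta\qquad\text{for all }g\in\mathcal G_T(\mathcal L).\tag{3}$$

*Then $J\preceq_{\Delta+O(\epsilon)}I$.*

Proposition 3 verifies (3) for a random sample, which gives the sampling theorem.

**Theorem 8** *Let $I$ be an instance of $K$ items with at most $s$ sizes each. Let $\mu>0$, and let $k_i$ be positive integers with $k_iw_i\le\mu$ whenever $k_i>1$. Form $J$ by independently replacing each item $i$ with $k_i$ copies with probability $1/k_i$, and deleting it otherwise. With probability at least $1-\delta$, we have $I\approx_\eta J$, where*

$$\eta=O\Big(\epsilon+\frac\mu{\epsilon^5}\log^7\frac{Ksd^*}{\epsilon\delta}\Big).$$

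The optimal policy for $J$ is chosen after the sample is seen. Also, no bound is assumed on the total weight of $I$, so the items may fill the knapsack many times over.

## 6 ANALYSIS

We apply Theorem 8 to $\hat I$. Its number of sizes is at most the number of samples, so the support of the true distributions plays no role.

**Theorem 9** *There is an absolute constant $c_1$ such that, with probability at least $1-\delta$, the output of* `ValStoK` *satisfies*

$$\sup_{b\in[0,1]}|\hat v(b)-v_I(b)|\le c_1\epsilon.$$

*The expected number of calls is*

$$O\Big(\frac K{\epsilon^8}\log^9\frac{Kd^*}{\epsilon\delta}\Big).$$

Running the algorithm with $\epsilon/c_1$ gives accuracy $\epsilon$ at the same order of cost. Then $\hat v+\epsilon$ is an optimistic bound on expected reward that is within $2\epsilon$ of the best possible at every budget. The bound can also account for items that have already been played.

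**Corollary 10** *Fix $q\ge1$ and run* `ValStoK` *with $\delta/(K+1)^q$ in place of $\delta$. With probability at least $1-\delta$, its samples determine $v_{I\setminus A}(b)$ to within $c_1\epsilon$ for all $b\in[0,1]$ and all $|A|\le q$.*

*With $q=1$ and $O(\epsilon^{-2}\log(K/\delta))$ further calls per item, one can find, with probability at least $1-2\delta$, an item that begins an $O(\epsilon)$-optimal policy.*

For fixed accuracy, Theorem 9 is optimal up to logarithmic factors. No such bound is possible for an entire policy.

**Proposition 11** *Consider algorithms that may choose their calls adaptively and that succeed with probability at least $2/3$ on every problem.*

*(i) For $\epsilon\le1/12$, estimating $v_I(1)$ to within $\epsilon$ takes $\Omega(K/\epsilon^2)$ expected calls on some problem.*

*(ii) Let $\rho\in(0,1]$, $d^*\ge24/\rho$ and $K\ge4d^*$. Finding a policy of value at least $\rho\,v_I(1)$ takes at least $\rho^2Kd^*/768$ expected calls on some problem with two sizes per item and $\Psi(b)=b$.*

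For example, take $K=4d^*$ and fixed accuracy. The value and the first item then cost $\tilde O(K)$ calls, while a policy earning one percent of the value costs $\Omega(K^2)$.

## 7 CONCLUSION

The tightest optimistic bound for a stochastic knapsack can be learned at polylogarithmic cost per item, from samples far too few to determine a good policy. Our bound improves on $Kd^*/\epsilon^2$ once $d^*$ exceeds $\epsilon^{-6}$ by a polylogarithmic factor, so it is a result about deep problems. We have not determined the best exponent of $1/\epsilon$, which lies between 2 and 8. We also do not know whether the dependence on $\log d^*$ can be removed.

# Supplementary Material

## A Preliminaries

**Proof of Lemma 1.** Monotonicity follows from (1) by induction. A policy can simulate a missing item and lose only that item's reward. This proves (i), and also the first claim of (ii).

Every played item fits, except possibly the last. So the sum of $\min\{1,R_i+C_i\}$ over the items still to be played is at most the further reward plus $b+1$. Each item is chosen before its outcome is seen, so this sum has the same expectation as the total weight. □

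**Real and virtual runs.** Every proof that $J\preceq_\eta I$ begins in the same way. Fix $b$. By Lemma 1(i), we can delete items from $J$ until its value $v$ at $b$ satisfies $\min\{v_J(b),2\}\le v\le3$. Take an optimal policy given by (1). It is deterministic and looks only at sizes.

We then describe a randomized policy for $I$, the *real run*. It maintains a *virtual run* of this optimal policy with exactly the correct law. If the real run overflows, it continues in simulation and earns nothing more. It suffices to show that the real run earns at least $v-\eta$ in expectation.

We use two standard facts.

**Truncation.** Suppose a running total grows by at most 1 per step, and its expected further growth is always at most $a$. Then it exceeds $(2a+1)\kappa$ with probability at most $2^{-\kappa}\le\epsilon$. To see this, apply Markov's inequality each time the total first passes a multiple of $2a+1$. Stopping the virtual run at that point costs at most $3\epsilon$.

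**Coupling.** Let $X,Y\ge0$ satisfy $P(X>c)\le P(Y>c)+e$ for all $c\ge0$. Then they can be coupled so that $P(X>Y)\le e$. Indeed, put $q_X(u)=\min\{c\ge0:P(X>c)\le u\}$, and define $q_Y$ likewise. Then $q_X(u)\le q_Y(u-e)$ for $u>e$. Take $X=q_X(U)$ and $Y=q_Y((U-e)\bmod1)$, with $U$ uniform on $(0,1)$.

## B Proofs of Theoretical Results

### B.1 Confidence Bounds

**Proof of Lemma 2.** When the virtual run asks for item $i$, the real run plays it with probability $1-\epsilon$. Let $X$ be the real size used, which is zero if the item is skipped. Draw the virtual size $Y$ given $X$ from a coupling with $P(X>Y)\le e_i$. Call the event $X>Y$ a failure.

By Lemma 1, the expected sum of $e_i$ over the virtual run is at most $6\epsilon$. So a failure occurs with probability at most $6\epsilon$, and the steps after it carry at most $18\epsilon$ of the virtual value.

Before any failure, the real budget is at least the virtual budget $b'$. The real expected reward of the step is then at least $(1-\epsilon)r_i^I(b')\ge(1-2\epsilon)r_i^J(b')-e_i$. In total the real run earns at least $(1-2\epsilon)(v-18\epsilon)-6\epsilon\ge v-30\epsilon$. □

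**Proof of Proposition 3.** For compact $\mathcal F\subset\prod_i[0,w_i]$, put $\Phi(\mathcal F)=E\max_{g\in\mathcal F}e^{\langle\zeta,g\rangle}$. Then $\Phi(\{0\})=1$ and $\Phi(\operatorname{conv}\mathcal F)=\Phi(\mathcal F)$, and $\Phi$ is subadditive over unions. By induction on $T$, it suffices to prove that for each fixed $f\in\mathcal L$,

$$\Phi(\{f\vee g:g\in\mathcal F\})\le\Phi(\mathcal F).$$

We raise one coordinate $i$ at a time, replacing $g(i)$ by $f(i)\vee g(i)$ in every $g$ of the current set. Condition on the other variables, and put $A_g=\exp\sum_{j\ne i}\zeta_jg(j)$ and $\psi(x)=Ee^{\zeta_ix}$. Let $\alpha\ge\beta$ be the values of $\zeta_i$. We have $\beta\le0$, since $\psi'(0)\le0$. Let $g^*$ maximize $A_ge^{\alpha(f(i)\vee g(i))}$.

Suppose $g^*(i)\ge f(i)$. Then the new maximum at $\zeta_i=\alpha$ is a value that was already attained. The maximum at $\zeta_i=\beta$ cannot increase, because $\beta\le0$.

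Suppose instead that $g^*(i)<f(i)$. Then the raised coordinate of $g^*$ is the smallest possible. Passing from $\alpha$ to $\beta$ multiplies the term for $g$ by $e^{-(\alpha-\beta)(f(i)\vee g(i))}$, so $g^*$ is also a maximizer at $\beta$. The new conditional expectation is therefore

$$A_{g^*}\psi(f(i))\le A_{g^*}\psi(g^*(i)),$$

which is at most the old one. □

**Proof of Proposition 5.** We use the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1). For a nested family of events and $m$ samples, it states that with probability at least $1-\delta'$, every event $A$ in the family satisfies

$$|P(A)-\hat P(A)|\le2\sqrt{\max\{P(A),\hat P(A)\}\,\frac{\log(8(2m+1)/\delta')}m}.$$

Apply it, for every item and every $\ell\le\ell^*$, to the three families $\{C>c\}$, $\{R=1,C\le c\}$ and $\{R+C>c\}$. Take a union bound and use $2\sqrt{xy}\le\epsilon x+y/\epsilon$. For large $c_0$, with probability at least $1-\delta/2$, all these events satisfy

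$$(1-\epsilon)P(A)\le\hat P_{i,\ell}(A)+\alpha_\ell,\qquad(1-\epsilon)\hat P_{i,\ell}(A)\le P(A)+\alpha_\ell,\qquad\alpha_\ell=\frac\epsilon{2^{\ell+2}M}.\tag{4}$$

Integrating over $c\in[0,1]$ in the third family shows that (4) also holds for the pair $w_i,\hat w_{i,\ell}$.

Write $k=2^{\ell_i}$. If $kM\hat w_{i,\ell_i}\ge1$, then (4) gives $kMw_i\ge1/2$, so $\alpha_{\ell_i}\le\epsilon\min\{w_i,\hat w_{i,\ell_i}\}$. Otherwise $\ell_i=\ell^*$ and $\alpha_{\ell_i}\le\epsilon/K$. Hence Lemma 2 applies in both directions.

If $\ell_i\ge1$, then $kM\hat w_{i,\ell_i-1}<2$. Two uses of (4) give $kMw_i\le17/6$ and then $kM\hat w_{i,\ell_i}\le4$. □

### B.2 Rounding

**Proof of Lemma 6.** Put $h_i(\sigma)=E\min\{1,C_i/\sigma\}$. Let the *scale* $\sigma_i$ be the smallest $\sigma\in\{1,1/2,\dots,2^{-H}\}$ with $h_i(\sigma)\le Lw_i$. It exists because $h_i(1)\le w_i$.

To round the item, leave the reward unchanged, and leave the size unchanged if $C_i\ge\sigma_i$. Otherwise replace the size by $\sigma_i$ with probability $C_i/\sigma_i$, and by zero with the remaining probability. The new size is positive with probability $h_i(\sigma_i)\le Lw_i$. The weight is unchanged, because $R_i\in\{0,1\}$ and $\sigma_i\le1$.

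Items of scale $2^{-H}<\theta$ are not altered. At each of the other $H$ scales, minimality gives $Lw_i<h_i(\sigma_i/2)\le\min\{1,2h_i(\sigma_i)\}$. Hence

$$w_i<1/L\qquad\text{and}\qquad Lw_i/2\le h_i(\sigma_i)\le Lw_i.\tag{5}$$

The following argument works with either of $J,\tilde J$ as the virtual instance and the other as the real one. Stop the virtual run once its weight exceeds $11\kappa$. This costs at most $3\epsilon$ and keeps its weight at most $W$.

At each of the $H$ scales, the real run skips and simulates the requested items until their total weight reaches $\epsilon/H$. It plays all other requested items. For these, it draws the virtual outcome given the real one from the rounding coupling, so the two rewards agree.

Fix one of these scales, $\sigma$. For each requested item of that scale, put

$$X=\begin{cases}\min\{1,C^{\rm virtual}/\sigma\}&\text{if the item is skipped,}\\(C^{\rm virtual}-C^{\rm real})/\sigma&\text{if it is played.}\end{cases}$$

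The conditional mean of $X$ is $h_i(\sigma)$ in the first case and zero in the second. In both cases $X$ is within 1 of its mean, and its conditional variance is at most $h_i(\sigma)\le Lw_i$.

Let $S$ be the running sum of these variables. At this scale, virtual consumption minus real consumption is at least $\sigma S$. While items are being skipped, $S\ge0$. Afterwards, by (5), the conditional means sum to at least $x=L\epsilon/(2H)$.

Freedman's (1975) inequality applies to a martingale started at zero whose increments are bounded by 1 and whose conditional variances sum to at most $V$. It states that the martingale ever falls to $-x$ or below with probability at most $\exp(-x^2/(2V+2x))$. Taking $V=LW\ge x$ gives

$$P(S\text{ is ever negative})\le\exp\Big(-\frac{L\epsilon^2}{16WH^2}\Big)=\frac\epsilon H.$$

As long as none of the $H$ sums is negative, every played item that fits virtually also fits in the real run. Some sum becomes negative with probability at most $\epsilon$, and the expected virtual reward from that step onwards is at most 4. The skipped items have total weight at most $H(\epsilon/H+1/L)\le2\epsilon$, which bounds their expected reward. The total loss is at most $3\epsilon+4\epsilon+2\epsilon$. □

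### B.3 Replacing the Light Items

**Proof of Lemma 7.** We treat different copies as different items.

*Step 1: cutting the policy into rounds.* A heavy item forms a round by itself. If the next item is light, form the *list* of items that the policy would play if all sizes were zero. End the list when the policy stops, just before a heavy item, or as soon as its weight reaches $\omega$. The round plays this list up to and including the first item of positive size.

A list has weight at most $2\omega$. It therefore produces a positive size with probability at most $2L\omega=2\epsilon$.

From the start of any round, Lemma 1 bounds the expected number of further rounds of each kind:

- at most $5/\omega$ rounds play weight $\omega$ or more;
- at most $5L\le5/\omega$ rounds end with a positive size;
- at most $1+5/\omega$ other rounds occur, since each is last or precedes a heavy item.

So the expected number of further rounds is at most $16/\omega$. Stop the virtual run after $T$ rounds, at a cost of at most $3\epsilon$.

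The histories at which rounds begin form a finite tree. Let node $u$ have probability $P(u)$ and remaining budget $b_u$, and call it light or heavy according to its round. At a light node, let $x_u(j)$ be the conditional probability that item $j$ is played in the round. For listed items, $x_u(j)\ge1-2\epsilon$. The size consumed in the round has tail

$$\bar F_u(c)=\sum_jx_u(j)\bar F_j(c).$$

Put $c_{u,a}=\min\{c\ge0:\bar F_u(c)\le t_a\}$ for $a=1,\dots,D$. Let $\rho\le3$ be the expected virtual reward from light rounds.

*Step 2: a linear program.* Take variables $y_u(i)\ge0$ for light nodes $u$ and light items $i\in I$. Maximize $\sum_uP(u)\sum_iy_u(i)r_i(b_u)$ subject to

$$\sum_iy_u(i)w_i\le2\omega,\qquad\sum_iy_u(i)\bar F_i(c_{u,a})\le t_a\qquad\text{for all }u,a,\tag{6}$$

$$\sum_{u\in\pi}y_u(i)\le1\qquad\text{for all }i\text{ and all root-to-leaf paths }\pi.\tag{7}$$

Let $\rho'$ be the optimum. We claim that $\rho'\ge\rho-\Delta-23\epsilon$.

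Take optimal multipliers $P(u)\lambda_{u,0}$ and $P(u)\lambda_{u,a}$ for (6). Let $f_u\in\mathcal L$ be given by (2) with $b_u$, $c_{u,a}$ and these $\lambda$. At heavy nodes put $f_u=0$, which also lies in $\mathcal L$.

The Lagrangian separates over items. Under (7), the best contribution of item $i$ is $g(i)$, where $g$ is the value at the root of the recursion

$$g_u=f_u\vee\sum_{u'\text{ child of }u}P(u'\mid u)\,g_{u'}.$$

Since $0\in\mathcal G_t(\mathcal L)$ for every $t$, we have $g\in\mathcal G_T(\mathcal L)$. Strong duality gives

$$\rho'=A+\sum_{i\in I\text{ light}}g(i),\qquad A=\sum_uP(u)\Big(2\omega\lambda_{u,0}+\sum_at_a\lambda_{u,a}\Big)\ge0.$$

The numbers $x_u(j)$ satisfy the inequalities (6), so

$$\rho\le A+\sum_j\sum_uP(u)x_u(j)f_u(j).$$

Fix $j$. No path contains two nodes at which $j$ is listed for the first time, so these nodes contribute at most $g(j)$. The probability that $j$ is played at a later node is at most $2\epsilon P(j\text{ is listed})\le4\epsilon P(j\text{ is played})$. Since $f_u(j)\le w_j$, Lemma 1 shows that later nodes contribute at most $20\epsilon$ over all $j$. Therefore

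$$\rho\le A+\sum_{j\in J\text{ light}}g(j)+20\epsilon.$$

Deleted items may be included in this sum, since $g\ge0$. Multiplying by $1-\epsilon$ and applying (3) proves the claim.

*Step 3: playing the solution.* Let $y$ be optimal and put $z=(1-2\epsilon)y$. Let $Z_u(i)$ be the sum of $z_{u'}(i)$ over the light strict ancestors $u'$ of $u$. Give each light item $i\in I$ an independent uniform variable $U_i\in(0,1)$, and regard its outcome as drawn in advance.

At a heavy node, the real run plays the same item and passes its size to the virtual run. At a light node $u$, item $i$ is *selected* if $Z_u(i)<U_i\le Z_u(i)+z_u(i)$. It *fires* if, in addition, $C_i>0$. No item is selected twice. The real run plays the selected items in a fixed order until one fires, and simulates the rest. Let $X$ be the real size consumed.

The *record* consists of the virtual history together with the items that fired in each round and their sizes. The virtual run will be advanced using only the record and fresh randomness. Hence, given the record at $u$, the items that have not fired are independent. Each is conditioned only on the complement of $\{U_i\le Z_u(i),\,C_i>0\}$.

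Such an item is selected with probability $q_i=z_u(i)/(1-Z_u(i)\bar F_i(0))$, and its outcome then has the original law. Since $\bar F_i(0)\le L\omega=\epsilon$,

$$(1-2\epsilon)\,y_u(i)\le q_i\le\frac{y_u(i)}{1+\epsilon}.\tag{8}$$

By (6), the expected number of items that fire in the round is at most $2L\omega=2\epsilon$.

Given $c\ge0$, let $a$ be the least index with $\bar F_u(c)\le t_a$. Then $c\ge c_{u,a}$, and either $a=1$ or $t_a<(1+\epsilon)\bar F_u(c)$. So (6) and (8) give

$$P(X>c\mid\text{record})\le\frac{t_a}{1+\epsilon}\le\bar F_u(c)+\epsilon\omega.$$

Draw the virtual size $Y$ of the round given $X$ from a coupling in which $Y$ has tail $\bar F_u$ and $P(X>Y)\le\epsilon\omega$. Then draw the rest of the virtual round given $Y$. The virtual run has the correct law. Call the event $X>Y$ a failure.

*Step 4: the reward.* Put $\phi_u=\sum_iy_u(i)r_i(b_u)\le2\omega$ at light nodes. At a heavy node that plays $i$, put $\phi_u=r_i(b_u)$. By Steps 1 and 2,

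$$\sum_uP(u)\phi_u\ge v-\Delta-26\epsilon.$$

A failure occurs with probability at most $\epsilon\omega\cdot16/\omega=16\epsilon$. From any node, the expected further sum of $\phi$ is at most $2\omega\cdot16/\omega+3=35$. So the nodes after a failure contribute $O(\epsilon)$.

Before a failure, the real budget at $u$ is at least $b_u$, so a heavy node earns at least $\phi_u$ in expectation. At a light node, a selected item is played with budget at least $b_u$ whenever no other item fires. That event has probability at least $1-2\epsilon$ and is independent of the item. By (8), the round earns in expectation at least

$$(1-2\epsilon)^2\phi_u-\sum_{i\text{ fired earlier}}y_u(i)w_i.$$

By (7), each fired item contributes at most $w_i\le\omega$ to the subtracted terms over the whole run. The expected number of fired items is at most $2\epsilon\cdot16/\omega$, so these terms cost at most $32\epsilon$. The real run therefore earns at least $v-\Delta-O(\epsilon)$. □

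### B.4 The Sampling Theorem and `ValStoK`

**Proof of Theorem 8.** Put $\Lambda_s=\log(Ksd^*/(\epsilon\delta))$. Then

$$1/\omega=O(\Lambda_s^4/\epsilon^3),\qquad T=O(\Lambda_s^5/\epsilon^3),\qquad D=O(\Lambda_s/\epsilon).$$

If $\mu>\omega$, we may take $\eta\ge2$, and there is nothing to prove. So assume $\mu\le\omega$. Then $I$ and $J$ have the same heavy items. By Lemma 6, we may round all items at a total cost of $18\epsilon$. Items of weight zero can be ignored.

Let $\xi_i\in\{0,k_i\}$ be the number of copies of $i$ in $J$, so that $E\xi_i=1$. By Lemma 7, it suffices to bound

$$\sup_{g\in\mathcal G_T(\mathcal L)}\sum_i\chi_ig(i)\tag{9}$$

for the two choices $\chi_i=(1-\epsilon)\xi_i-1$ and $\chi_i=(1-\epsilon)-\xi_i$. Terms with $k_i=1$ are non-positive, so we keep only the coordinates with $k_i>1$.

We first discretize $\mathcal L$. Capping each of the $D+1$ subtracted terms in (2) at $w_i$ does not change $f$. Round each capped term down to a multiple of $w_i/(K(D+1))$. This changes $f(i)$ by at most $w_i/K$.

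As $b$ and $c$ vary, each of the vectors $(r_i(b))_i$ and $(\bar F_i(c))_i$ takes at most $K(s+2)+1$ values. For fixed thresholds, each rounded term is coordinatewise non-decreasing in its multiplier, so as a vector it takes at most $K^2(D+1)+1$ values. The resulting class $\mathcal L'\subset\prod_i[0,w_i]$ thus has $\log|\mathcal L'|=O(D\Lambda_s)$.

Maxima and averages do not enlarge coordinatewise errors. So every $g\in\mathcal G_T(\mathcal L)$ is within $w_i/K$, in each coordinate $i$, of a member of $\mathcal G_T(\mathcal L')$. Since $|\chi_i|w_i\le\mu$, replacing $\mathcal L$ by $\mathcal L'$ lowers (9) by at most $\mu$.

Now put $\zeta_i=\epsilon\chi_i/\mu$. For $x\in[0,w_i]$, the two values of $\zeta_ix$ differ by at most $\epsilon$. Under the law tilted by $e^{\zeta_ix}$, the mean of $\xi_i$ therefore lies in $[e^{-\epsilon},e^\epsilon]$. Since $1-\epsilon\le e^{-\epsilon}$, the tilted mean of $\zeta_i$ is non-positive for both choices of $\chi_i$. Hence $Ee^{\zeta_ix}$ is non-increasing on $[0,w_i]$.

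By Proposition 3 and Markov's inequality, with probability at least $1-\delta$ both versions of (9) are at most

$$\Delta=\mu+\frac\mu\epsilon\Big(T\log|\mathcal L'|+\log\frac2\delta\Big)=O\Big(\frac{\mu\Lambda_s^7}{\epsilon^5}\Big).\qquad\square$$

**Proof of Theorem 9.** Condition on samples for which the conclusions of Proposition 5 hold. The $\Gamma_i$ are independent of the samples. So $J$ is formed from $\hat I$ exactly as in Theorem 8, with $k_i=2^{\ell_i}$, $\mu=4/M$ and $s\le2KMn$.

Here $\Lambda_s=O(\Lambda)$, so $\hat I\approx_{O(\epsilon)}J$ with probability at least $1-\delta/2$. Then $I\approx_{O(\epsilon)}J$. Since $v_I\le1$, this gives the accuracy claim.

Finally, $E2^{\Gamma_i}\le\ell^*+1$. The expected number of calls is thus at most $KMn(\ell^*+1)=O(K\Lambda^9/\epsilon^8)$. □

**Proof of Corollary 10.** The algorithm treats items separately. Deleting from $J$ the copies of the items in $A$ gives the same value function as a run in which those items have zero size and reward. Apply Theorem 9 to each of the at most $(K+1)^q$ sets $A$.

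The best policy that begins with $i$ has value $E[(R_i+v_{I\setminus i}(1-C_i))\mathbf 1\{C_i\le1\}]$. Substitute the estimate of $v_{I\setminus i}$ and average over the further samples. By Hoeffding's inequality, all $K$ values are estimated to within $O(\epsilon)$. Choose the largest. □

### B.5 Lower Bounds

Write $d=d^*$ and take $\theta=1/d$. An item with *overflow probability* $p$ has size 2 and reward 0 with probability $p$. Otherwise its size and reward both equal $1/d$. Any problem made of such items admits $\Psi(b)=b$.

Call an item *perfect* if $p=0$. A problem with at least $d$ perfect items has value 1. By Chebyshev's inequality, a binomial variable with mean $2d$ is below $d$ with probability at most $2/d$.

**Proof of Proposition 4.** Let $d=2^m$ and suppose $n\le d/8$. Let $\nu_0$ and $\nu_1$ be the Binomial$(m,1/2)$ law conditioned to be even and odd, respectively. Under prior $\nu_j$, each item independently draws $x\sim\nu_j$ and has overflow probability $1-(1-1/d)^x$.

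Under $\nu_0$, an item is perfect with probability $2/d$, so the value is 1 with probability at least $1-2/d$. Under $\nu_1$, the value is at most $\frac1d\sum_{t=1}^d(1-1/d)^t\le1-1/e<2/3$. The probabilities that the estimate is at least $5/6$ under the two priors must therefore differ by at least

$$\tfrac23(1-2/d)-\tfrac13>1/d.$$

Let $\phi$ be the law of $n$ independent Bernoulli$(1/d)$ bits, and let $\phi_0$ be the point mass at the zero string. Let $*$ denote convolution under bitwise OR. Given $x$, the overflow pattern of an item has law $\phi^{*x}$. By the binomial theorem, the two mixture laws differ by $2^{1-m}(\phi_0-\phi)^{*m}$.

Since $\|\phi_0-\phi\|_1\le2n/d$, their total variation distance is at most $(n/d)^m\le d^{-3}$. Over all $d^2$ items the distance is at most $1/d$, a contradiction. □

**Proof of Proposition 11.** (i) This is the usual bandit argument. Give every item size 1 and a Bernoulli$(1/2)$ reward, and let $N$ be the expected number of calls. Some item receives at most $N/K$ calls in expectation. Raising its mean to $1/2+3\epsilon$ raises the value by $3\epsilon$. The Kullback–Leibler divergence between the two experiments is $O(\epsilon^2N/K)$, and by Pinsker's inequality it must be $\Omega(1)$.

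(ii) Put $m=\lfloor\rho d/24\rfloor\ge\rho d/48$. Independently make each item perfect with probability $\pi=2d/K\le1/2$. Otherwise give it overflow probability $1/(2m)$. Let $N$ be the expected number of calls under this prior. The returned policy has expected value at least $\frac23(1-2/d)\rho\ge\rho/2$.

Call an item *vetted* once its first $m$ calls have shown no overflow. An imperfect item passes $m$ calls with probability at least $1/2$. So at the moment an item is vetted, it is perfect with conditional probability at most $2\pi$. The expected number of vetted perfect items is thus at most $2\pi N/m$.

When sampling ends, reveal which vetted items are perfect. The unvetted items remain independent, and each is imperfect with probability at least $1/3$. Every play of an item other than a vetted perfect one therefore ends the run with conditional probability at least $1/(6m)$. There are at most $6m$ such plays in expectation. Each play earns at most $1/d$, so

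$$\frac\rho2\le\frac1d\Big(\frac{2\pi N}m+6m\Big)\le\frac{4N}{Km}+\frac\rho4.$$

Hence $N\ge\rho Km/16\ge\rho^2Kd/768$. □
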